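# A Sharp Contractivity Threshold for Dictionary-based Nonlinear Safe Control on Symmetric Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct data-driven designs for nonlinear systems often restrict the controller to the span of a dictionary of basis functions, and they use at least one sample per function. This paper determines how large a dictionary, fixed before the drift is known, must be for its span to contain a safe controller. We consider disturbance-free discrete-time systems with $n$ states, a polynomial drift of fixed degree, and a fixed number $m$ of unconstrained inputs entering through a constant matrix. The safe set is a symmetric polytope that some feedback renders $\lambda$-contractive, with $\lambda<1$ fixed. The answer changes abruptly at $\lambda=(m+1)/(3m+1)$. Below this value, monomials of bounded degree always suffice. Above it, no dictionary of polynomial size suffices, whatever its functions, even for quadratic drifts on a box. The worst-case size is then $2^{\Theta(n)}$. It is $n^{\Theta(\sqrt s)}$ if the input acts on at most $s$ facets, for large $s$ and $n\ge s^3$. The lower bounds concern the existence of a safe gain, so no improvement of the safety certificate can remove them.

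**Index Terms.** Safe control, data-driven control, basis functions, lower bounds.

## I. Introduction

A safe controller can be learned only if the class being searched contains one. For polytopic safe sets, three classes are common: 1) linear feedback; 2) linear combinations of a dictionary of nonlinear functions [1], [2]; and 3) interpolation of inputs assigned to vertices or nodes [1], [3], [4].

Modares, Kiumarsi and Modares [1] pose the data-based safe control problem over the second class. Their Theorems 1, 2 and 4 and their Proposition 1 are certificates for this class, while their Theorem 3 adds interpolation. They argue against cancelling nonlinearities, and they propose learning the basis functions as future work. This raises the question of how much better certificates and better bases can achieve.

It is classical that linear feedback can fail on a controlled invariant polytope [4]. Related losses are quantified by projection constants [5]–[7] and by bounds for affine policies in robust optimization [8]. Polynomial controllers have been proposed in [9], [10], and verifying controlled invariance is coNP-complete [11]. Fixed bases are also known to approximate rich function classes poorly [12]. These results do not say when a small dictionary is enough for safety, since a safe controller need not approximate any particular function. We know of no earlier lower bound for this problem that covers arbitrary dictionaries.

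This paper answers the question for symmetric polytopes, $m$ unconstrained inputs and polynomial drifts. Suppose that some feedback contracts the set by a factor $\lambda$, and that the dictionary controller is only asked to keep it invariant. The critical factor is

$$\bar\lambda_m=\frac{m+1}{3m+1},$$

which equals $1/2$ for one input and decreases to $1/3$. Below it, polynomially many functions suffice. Above it, superpolynomially many are necessary in the worst case, even if they are tailored to the safe set and the input matrix. For one or two inputs, a cancellation law already reaches the threshold. In those cases no dictionary of polynomial size has a better worst-case guarantee than cancellation.

The proofs borrow several tools. The constant comes from the factor $2m/(m+1)$ in Bohnenblust's radius–diameter inequality [13]. The lower bounds combine Tverberg's theorem [14] with ideas from Sherstov's pattern matrices [15], the polynomial arguments of Nisan–Szegedy [16] and Razborov [17], and the sink function of [18]. One upper bound uses the recursion of Høyer, Mosca and de Wolf [19].

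**Notations and Definitions.** The norm $\|\cdot\|$ is the $\infty$-norm, or the matrix norm it induces. The $i$-th row of $F$ is $F_{i,:}$, the all-ones vector is $\mathbf 1$, and $\odot$ is the elementwise product. The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $m$, $\lambda$ and the drift degree $d$. The same holds for "sufficiently large."

*Definition 1:* A *template* is a polytope $\mathcal S=\{x:Fx\le\mathbf 1\}$, with one row of $F$ per facet. Its gauge is $V(x)=\max_iF_{i,:}x$. It is *$\lambda$-contractive* for a closed loop if $x(t)\in\mathcal S$ implies $x(t+1)\in\lambda\mathcal S$, and *invariant* if this holds with $\lambda=1$.

## II. Problem Formulation

### A. Problem Setup

The system is

$$x(t+1)=f(x(t))+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m.\tag{1}$$

*Assumption 1:* The unknown drift $f$ is a polynomial map of degree at most $d$ with $f(0)=0$. The matrix $B$ has full column rank, and $u$ is unconstrained.

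*Assumption 2:* The template is symmetric, $\mathcal S=-\mathcal S$, so that $V$ is a norm.

Facet $i$ is *actuated* if $F_{i,:}B\ne0$. The best contraction factor over all feedback laws is

$$\lambda^\star(f)=\max_{x\in\mathcal S}\min_uV(f(x)+Bu).$$

A *dictionary of size $D$* is a map $Z:\mathbb R^n\to\mathbb R^D$ with $Z(0)=0$. It defines the controllers

$$u=KZ(x).\tag{2}$$

In [1], $Z$ consists of $x$ and $N$ nonlinear functions $Q(x)$, so $D=n+N$.

*Definition 2:* A dictionary is *$\lambda$-sufficient* if, for every drift satisfying Assumption 1 with $\lambda^\star(f)\le\lambda$, some gain in (2) renders $\mathcal S$ invariant. The least size of such a dictionary is $D_\lambda(\mathcal S,B,d)$.

*Remark 1:* The dictionary may depend on $\mathcal S$, $B$, $d$ and $\lambda$, but not on $f$. The gain may depend on everything. Rescaling $f$ and $K$ shows that a $\lambda$-sufficient dictionary achieves the factor $\lambda^\star(f)/\lambda$ whenever $\lambda^\star(f)>0$. Our lower bounds assume no regularity of $Z$. Our upper bounds use smooth dictionaries that also represent the drift, as [1] requires.

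**Problem 1: Size of a Sufficient Dictionary.** For fixed $m$, $d$ and $\lambda\in(0,1)$, determine the worst-case growth of $D_\lambda(\mathcal S,B,d)$ with $n$.

### B. Normalized Representation of the Closed Loop

Write $b_i=F_{i,:}B$, and let

$$\mathcal Y_\lambda=\{\zeta\in\mathbb R^n:\min_uV(\zeta+Bu)\le\lambda\}.$$

Thus $\lambda^\star(f)\le\lambda$ means that $f(\mathcal S)\subseteq\mathcal Y_\lambda$.

**Lemma 1.** Under Assumptions 1–2, one can reorder the facets and change input coordinates so that $b_1,\dots,b_m$ are the unit vectors and every $b_i$ lies in $[-1,1]^m$. Let $L$ consist of the first $m$ rows of $F$, and set $\phi=F(\zeta-BL\zeta)$ and $u=v-L\zeta$. Then

$$F_{i,:}(\zeta+Bu)=\phi_i+b_iv,\qquad \phi_1=\dots=\phi_m=0.$$

For each $\zeta\in\mathcal Y_\lambda$ there is $v^\star$ such that, for all $i$,

$$|\phi_i+b_iv^\star|\le\lambda,\qquad\|v^\star\|\le\lambda,\qquad|\phi_i|\le m+1.\tag{3}$$

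*Proof:* Choose $m$ rows of $FB$ with the largest absolute determinant, and make them the identity. Cramer's rule bounds the entries of the other rows. Since $LB=I$, the first $m$ entries of $\phi$ vanish. The first inequality in (3) follows from symmetry. Taking $i\le m$ gives the second, and these two give the third. ∎

## III. Safe Control with Small Dictionaries Below the Threshold

We take cancellation as the baseline. Let $P$ be a projection onto the range of $B$, and choose $u$ with $Bu=-Pf(x)$. This controller uses only the dictionary of the drift. Since $(I-P)B=0$, it achieves the factor $(1+\|P\|_V)\lambda^\star(f)$, where $\|\cdot\|_V$ is the operator norm induced by $V$.

One can take $\|P\|_V=1$ for $m=1$, by the Hahn–Banach theorem, and $\|P\|_V\le4/3$ for $m=2$ [6], [7]. Hence cancellation gives invariance for $\lambda\le\bar\lambda_1=1/2$ and $\lambda\le\bar\lambda_2=3/7$, respectively. For large $m$, the general bound $\|P\|_V\le\sqrt m$ [5] covers only $\lambda$ of order $m^{-1/2}$. The next theorem reaches $\bar\lambda_m$ for every $m$.

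**Theorem 1.** Let Assumptions 1–2 hold and let $0<\lambda<\bar\lambda_m$. There is a polynomial map $\pi:\mathbb R^n\to\mathbb R^m$, of degree at most $k=k(m,\lambda)$, such that

$$\pi(0)=0,\qquad V(\zeta+B\pi(\zeta))\le1\quad\forall\zeta\in\mathcal Y_\lambda.\tag{4}$$

Consequently, $u=\pi(f(x))$ is safe whenever $\lambda^\star(f)\le\lambda$. The nonconstant monomials of degree at most $kd$ are $\lambda$-sufficient, and $D_\lambda(\mathcal S,B,d)\le(n+1)^{kd}$.

*Proof:* See Appendix. ∎

The degree bound depends neither on $n$ nor on the number of facets. The following example shows what changes at the threshold.

**Motivating Example.** Take one input and two groups of states $z_i\in[-1,1]$. In the first group $z_i(t+1)=\lambda(2y_i-u)$, and in the second $z_i(t+1)=\lambda(2y_i+u)$. The *readings* $y_i\in\{0,1\}$ are determined by other states, and nonzero readings never occur in both groups at once.

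One of $u=\pm1$ always achieves the factor $\lambda$. If $\lambda\le1/2$, the input $u=0$ is also safe. If $\lambda>1/2$, a single nonzero reading forces the sign of $u$. The controller must then identify the group containing that reading. The lower bounds arrange the readings so that no small dictionary can do this for all plants.

## IV. Dictionary Size Above the Threshold

### A. Lower Bounds

All plants in this subsection satisfy Assumptions 1–2. Their linearizations are nilpotent, so the stabilizability assumption of [1] holds as well.

**Theorem 2.** Let $\bar\lambda_m<\lambda<1$ and let $n$ be sufficiently large.

1. For the box $\mathcal S=[-1,1]^n$, there is an input matrix $B$ with
$$D_\lambda(\mathcal S,B,2)\ge n^{c\ln n}.$$
2. There are a symmetric template $\mathcal S$ and an input matrix $B$ with
$$D_\lambda(\mathcal S,B,1)\ge2^{cn}.$$

*Proof:* See Appendix. ∎

Thus the constant in Theorem 1 is optimal even on the box. The template in part 2 has a description with exponentially many actuated inequalities. The next theorem limits their number.

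**Theorem 3.** Let $\bar\lambda_m<\lambda<1$, let $s$ be sufficiently large, and let $n\ge s^3$.

1. There are a symmetric template $\mathcal S$ and an input matrix $B$, with at most $s$ actuated facets, such that
$$D_\lambda(\mathcal S,B,1)\ge n^{c\sqrt s}.$$
2. For this $B$, every dictionary of size less than $n^{c\sqrt s}$ fails to be $\lambda$-sufficient for linear drifts on some symmetric template with at most $s^{m+1}+s+2n$ facets in total.

*Proof:* See Appendix. ∎

### B. Matching Upper Bounds

**Theorem 4.** Let Assumptions 1–2 hold, let $0<\lambda<1$, and suppose that at most $s$ facets are actuated. Then (4) holds for a polynomial map of degree at most $C\sqrt s$. Moreover,

$$D_\lambda(\mathcal S,B,d)\le\min\big\{(n+1)^{C\sqrt s},\ C^n\big\}.$$

*Proof:* See Appendix. ∎

Table I collects the results. In its last row, plain monomials are optimal among all dictionaries up to a constant factor in the exponent.

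**Table I.** Worst-case dictionary size for fixed $m$, $d$ and $\lambda$.

| Templates | $\lambda<\bar\lambda_m$ | $\bar\lambda_m<\lambda<1$ |
|---|---|---|
| Box, $d\ge2$ | $n^{O(1)}$ | at least $n^{c\ln n}$ |
| All symmetric polytopes | $n^{O(1)}$ | $2^{\Theta(n)}$ |
| Symmetric, at most $s$ actuated facets, $s$ large, $n\ge s^3$ | $n^{O(1)}$ | $n^{\Theta(\sqrt s)}$ |

### C. Discussion

*1) Data requirements.* Let $V_0\in\mathbb R^{D\times T}$ hold the dictionary values at $T$ samples, and let $U_0$ hold the inputs. Theorems 1, 2 and 4 and Proposition 1 of [1] use the controller (2) with $K=U_0G$ and $V_0G=I$. This forces $T\ge D$. Every lower bound above is therefore a sample lower bound for this parameterization, whatever certificate is used. The bounds persist under additive disturbances, since the zero disturbance is admissible.

The interpolated controller of [1, Theorem 3] avoids this cost on the same plants. Use the monomials of degrees one and two, and $O(n^2)$ generic noise-free one-step samples, so that $[V_0^\top\ U_0^\top]^\top$ has full row rank. The data constraints then allow a zero nonlinear gain and an optimal input at every node. Take each curvature slack equal to $\varepsilon I$, where $\varepsilon$ bounds the Hessians of the facet maps. On sufficiently small cells its cost is at most $1-\lambda$, so invariance is certified. For the linear plants, one cell and $n+m$ samples suffice. The saving is in data, as the number of nodes may be exponential.

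*2) Basis learning.* Above the threshold, a small basis must in general depend on the drift itself. Knowing the template and the input matrix is not enough. The bounds do not restrict methods that first identify $f$ and then choose the basis.

*3) Symmetry.* Theorem 1 needs Assumption 2. Without it, part 2 of Theorem 2 holds for one input and every $\lambda\in(0,1)$, as Remark 2 in the Appendix shows.

## V. Conclusion

For symmetric polytopes and $m$ unconstrained inputs, the factor $(m+1)/(3m+1)$ separates polynomial from superpolynomial dictionary size. Above it, we found the worst-case size up to a constant factor in the exponent. The upper bounds establish the existence of a safe gain and do not bound the cost of certifying it. The exact growth on the box remains open, as does the behavior at the threshold itself for $m\ge3$.

## VI. Appendix

In proving (4), the condition $\pi(0)=0$ can be ignored. If $\pi$ satisfies the inequality in (4), then so does $(\pi(\zeta)-\pi(-\zeta))/2$, by the symmetry of $\mathcal Y_\lambda$ and the fact that $V$ is a norm.

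*Proof of Theorem 1:* Use the coordinates of Lemma 1 and put $\eta=(1-\lambda/\bar\lambda_m)/5$. Note that $\lambda+\eta\le1$. Choose a list $J$ of facets, beginning with $1,\dots,m$, such that every $b_i$ is within $\eta$ in the $1$-norm of some $b_j$ with $j\in J$. Since all $b_i$ lie in $[-1,1]^m$, the length of $J$ can be fixed in terms of $m$ and $\eta$, with repetitions if needed.

For $\zeta\in\mathcal Y_\lambda$, let $\bar v$ be the centroid of

$$\mathcal P=\{v:|\phi_j+b_jv|\le\lambda+\eta,\ j\in J\}.$$

This set lies in $[-1,1]^m$ and contains the cube of radius $\eta/m$ about $v^\star$.

The Minkowski–Radon inequality [20] states that the distance from the centroid of a convex body in $\mathbb R^m$ to a supporting hyperplane is at most $m/(m+1)$ times the width in that direction. Hence

$$|b_j(\bar v-v^\star)|\le\tfrac{2m}{m+1}(\lambda+\eta),\qquad j\in J.$$

Since $\|\bar v-v^\star\|\le2$, every facet $i$ satisfies

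$$|\phi_i+b_i\bar v|\le\lambda+\tfrac{2m}{m+1}(\lambda+\eta)+2\eta\le\lambda/\bar\lambda_m+4\eta.\tag{5}$$

Now regard $\bar v$ as a function of the parameters $(b_j,\phi_j)_{j\in J}$. The parameters that obey the normalization of Lemma 1 and admit a $v^\star$ as in (3) form a compact set depending only on $m$ and $\lambda$. On this set the volume of $\mathcal P$ is bounded below. Along a convergent sequence of parameters, the indicator of $\mathcal P$ converges almost everywhere, because any constraint with $b_j=0$ holds strictly. Thus $\bar v$ is continuous.

By the Weierstrass theorem, some polynomial $\hat v$ in the parameters, of degree $k(m,\lambda)\ge1$, satisfies $\|\hat v-\bar v\|_1\le\eta$ on this set. By (5), $|\phi_i+b_i\hat v|\le1$ for all $i$. Since $\phi$ is linear in $\zeta$, the map $\pi(\zeta)=\hat v-L\zeta$ has degree at most $k$. ∎

*Preliminaries for Theorems 2 and 3:* Fix $\lambda\in(\bar\lambda_m,1)$ and put $\mu=(m-1)/(m+1)$, so that $\mu+2=1/\bar\lambda_m$. Choose $\delta\in(0,1)$ such that

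$$\gamma:=\frac1{\bar\lambda_m}-\frac{1+2\delta}{\lambda}\in(0,2).$$

For $u\in\mathbb R^m$, define the extra component $u_0=-(u_1+\dots+u_m)$.

We use $q$ readings divided into nonempty groups $0,\dots,m$, and write $[i]$ for the group of reading $i$. Let $M_a=\max_{[i]=a}y_i$. The readings are *admissible* if

$$-\delta\le y_i\le1\quad\forall i,\qquad\sum_{a=0}^mM_a\le1+m\delta.$$

**Lemma 2.** Let the readings be admissible.

(a) For every $\tau\in[-1,1]$, some $u$ satisfies $|\mu\tau+2y_i-u_{[i]}|\le1+2\delta$ for all $i$.

(b) If $|\mu+2y_i-u_{[i]}|\le(1+2\delta)/\lambda$ for all $i$, then $|u_a|\le6$ for all $a$, and $u_{[i]}\ge\gamma$ whenever $y_i=1$.

*Proof:* For (a), it suffices to find $u_a\in[\mu\tau+2M_a-1-2\delta,\ \mu\tau+1]$ with sum zero. These intervals are nonempty. Their left endpoints sum to at most $-2\delta$, and their right endpoints sum to at least $2$. Part (b) follows from $(1+2\delta)/\lambda<3$ and the definition of $\gamma$. ∎

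Each construction has finitely many plants, indexed by $\alpha$, and finitely many test states $x_\beta$, with readings $y_i(\alpha,\beta)$. Given a dictionary of size $D$ and safe gains $K_\alpha$, define the matrices $U_a(\alpha,\beta)=(K_\alpha Z(x_\beta))_a$ for $a=0,\dots,m$. We will ensure that

$$\begin{gathered}\operatorname{rank}U_a\le D,\qquad\sum_aU_a=0,\qquad|U_a(\alpha,\beta)|\le6,\\ U_{[i]}(\alpha,\beta)\ge\gamma\quad\text{whenever }y_i(\alpha,\beta)=1.\end{gathered}\tag{6}$$

The first two properties are automatic. The next lemma obtains the other two from linear plants.

**Lemma 3.** Let $\xi_\beta\in\{\pm1\}^{n_1}$, $h_i\in\mathbb R^{n_2}$, and $G_\alpha\in\mathbb R^{n_2\times n_1}$ with $\|G_\alpha\|\le1$. Suppose that the readings $y_i(\alpha,\beta)=h_i^\top G_\alpha\xi_\beta$ are admissible for all $\alpha,\beta$.

In every dimension $n\ge n_1+n_2+m+2$, there are an input matrix, a symmetric template with at most $2q$ actuated facets, and linear drifts $f_\alpha$ with $\lambda^\star(f_\alpha)\le\lambda$, such that safe gains yield (6). The same holds with a separate template for each $\alpha$, each having at most $(2q)^{m+1}+2q+2n$ facets.

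*Proof:* Define

$$\begin{aligned}\mathcal T&=\{(\tau',z,v):|\tau'|\le1,\ \|z\|\le1,\ |\mu\tau'+2h_i^\top z-v_{[i]}|\le1+2\delta\ \ \forall i\},\\ \Omega_\alpha&=\{(\tau,\xi):|\tau|\le1,\ \|\xi\|\le1,\ (\tau,G_\alpha\xi,u)\in\mathcal T\text{ for some }u\}.\end{aligned}$$

These are symmetric polytopes with the origin in their interiors. Take $\mathcal S=(\bigcap_\alpha\Omega_\alpha)\times\mathcal T$ and, writing $+$ for the successor, the plants

$$(\tau,\xi)^+=0,\qquad(\tau',z,v)^+=\lambda(\tau,G_\alpha\xi,u).$$

Any remaining coordinates lie in $[-1,1]$ and are reset to zero.

The definition of $\Omega_\alpha$ gives $\lambda^\star(f_\alpha)\le\lambda$. Only the $2q$ inequalities involving $v$ are actuated. By Lemma 2(a), the states $x_\beta=(1,\xi_\beta,0)$ lie in $\mathcal S$. Invariance at these states implies the hypothesis of Lemma 2(b), which gives (6).

The argument also applies with $\Omega_\alpha\times\mathcal T$ as the template of plant $\alpha$. By Farkas' lemma, eliminating $u$ from $2q$ inequalities produces one inequality per extreme ray of the cone of nonnegative combinations that cancel $u$. Each ray is determined by its support, which has at most $m+1$ elements. This gives the facet count. ∎

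The next lemma is the spectral estimate behind [15], in the form we need.

**Lemma 4.** Let $\alpha,\beta$ be independent random indices. Let $\mathsf a_1,\dots,\mathsf a_r$ be independent functions of $\alpha$, and let $\mathsf b_1,\dots,\mathsf b_r$ be independent functions of $\beta$. Suppose that each kernel $\kappa_j(\mathsf a_j,\mathsf b_j)$ has mean zero in each argument and defines an operator of $L_2$ norm at most $\ell^{-1/2}\le1$. If $U$ has rank at most $D$ and entries in $[-6,6]$, and $|c_I|\le1$, then

$$\Big|\mathbb E\Big[U(\alpha,\beta)\sum_{|I|>k}c_I\prod_{j\in I}\kappa_j\Big]\Big|\le6\sqrt D\,\ell^{-(k+1)/2}.$$

*Proof:* The operator with kernel $\prod_{j\in I}\kappa_j$ has norm at most $\ell^{-|I|/2}$. Its range consists of functions of $(\mathsf a_j)_{j\in I}$ with mean zero in each variable. These ranges are orthogonal for distinct $I$, and the same holds for the adjoints. The sum therefore has operator norm at most $\ell^{-(k+1)/2}$. The operator with kernel $U$ has Hilbert–Schmidt norm at most $6$, hence trace norm at most $6\sqrt D$. Trace duality finishes the proof. ∎

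We also use a standard code. For every $p$, there are $\lfloor e^{\delta^2p/36}\rfloor$ vectors $\chi_i\in\{\pm1\}^p$ with

$$|\chi_i^\top\chi_{i'}|\le\delta p/3\qquad(i\ne i').\tag{7}$$

Indeed, by Hoeffding's inequality a random pair violates (7) with probability at most $2e^{-\delta^2p/18}$, and a union bound applies.

*Proof of Theorem 2:*

**Choice of the groups.** Take the $q=\lfloor e^{\delta^2p/36}\rfloor$ vectors in (7). Fix $\epsilon_0\in(0,1/2)$ with $\epsilon_0\ln(e/\epsilon_0)\le\delta^2/72$, and let $k=\lfloor\epsilon_0p\rfloor$. Map each $\chi_i$ to its vector of multilinear monomials of degree at most $k$. This vector has dimension $M\le e^{\delta^2p/72}$.

Tverberg's theorem [14] states that any $m(M+1)+1$ or more points in $\mathbb R^M$ can be divided into $m+1$ parts whose convex hulls have a common point. It applies for large $p$, and we take these parts as the groups. Thus there are probability measures $\nu_0,\dots,\nu_m$, with $\nu_a$ supported on the vectors of group $a$, whose moments agree up to degree $k$.

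**The rank bound.** Let $\beta$ range over $\{\pm1\}^{p\times\ell}$. Let $\alpha$ consist of signs $\sigma_j$ and indices $\iota_j\in\{1,\dots,\ell\}$ for $j=1,\dots,p$. Define $g(\alpha,\beta)$ by $g_j=\sigma_j\beta_{j,\iota_j}$.

Suppose that (6) holds for readings such that $y_i=1$ whenever $g=\chi_i$. We claim that

$$D\ge(\gamma/6)^2\,\ell^{k+1}.\tag{8}$$

Take $\alpha,\beta$ independent and uniform. The kernels $\kappa_j=g_j$ have mean zero in each argument. They map a function of the $j$-th row of $\beta$ to one of its $\ell$ first-order Fourier coefficients, chosen uniformly and given a sign. By Bessel's inequality, their norm is at most $\ell^{-1/2}$.

Since $g$ is uniform, the function

$$\rho_a=2^p\nu_a(g)=\sum_I\hat\nu_a(I)\prod_{j\in I}g_j$$

is a probability density. Here $\hat\nu_a(I)\in[-1,1]$ are the moments of $\nu_a$. By (6), $\mathbb E[U_a\rho_a]\ge\gamma$.

Sum these inequalities over $a$. The terms with $|I|\le k$ cancel, because their coefficients do not depend on $a$ and $\sum_aU_a=0$. Lemma 4 then gives $(m+1)\gamma\le6(m+1)\sqrt D\,\ell^{-(k+1)/2}$, which is (8).

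**Part 1.** Set $p=\lfloor36\delta^{-2}\ln(n/2)\rfloor$ and $\ell=\lfloor(n/2-1)/p\rfloor$, so that $1+p\ell+q\le n$. Use the states $\tau\in\mathbb R$, $\xi\in\mathbb R^{p\times\ell}$ and $z\in\mathbb R^q$. All coordinates other than $z$ are reset to zero, and

$$z_i^+=\frac{\lambda}{1+2\delta}\big(\mu\tau+2y_i-u_{[i]}\big),\qquad y_i=\Big(\frac{\chi_i^\top g(\alpha,\xi)}p\Big)^2.$$

The drift is quadratic. The input matrix has full column rank and does not depend on $\alpha$.

On the box, $y_i\in[0,1]$. By (7), the Gram matrix of any $m+1$ distinct vectors $\chi_i/\sqrt p$ has largest eigenvalue at most $1+m\delta/3$. Since $\|g\|_2^2\le p$, any $m+1$ readings sum to at most $1+m\delta/3$. The readings are therefore admissible on the whole box, and Lemma 2(a) gives $\lambda^\star\le\lambda$.

At the test states $(\tau,\xi,z)=(1,\beta,0)$, Lemma 2(b) gives (6). Then (8) yields $D\ge n^{c\ln n}$.

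**Part 2.** Set $\ell=2$. There is a list $E$ of $\lceil36p/\delta^2\rceil$ ordered pairs such that

$$\Big|\frac1{|E|}\sum_{(j,j')\in E}e_je_{j'}-\Big(\frac{\mathbf 1^\top e}p\Big)^2\Big|\le\frac\delta3\qquad\forall e\in\{\pm1\}^p.\tag{9}$$

For independent uniform pairs, each sign vector violates (9) with probability at most $2\exp(-2p)$, so a union bound applies.

Let $\xi_\beta$ list the $4|E|$ products $\beta_{j,\iota}\beta_{j',\iota'}$ with $(j,j')\in E$ and $\iota,\iota'\in\{1,2\}$. A signed selection matrix $G_\alpha$ gives $G_\alpha\xi_\beta=(g_jg_{j'})_{(j,j')\in E}$. Put $h_i=(\chi_{i,j}\chi_{i,j'}/|E|)_{(j,j')\in E}$.

The reading $h_i^\top G_\alpha\xi_\beta$ is at most $1$, and equals $1$ when $g=\chi_i$. By (9) with $e=\chi_i\odot g$, it is within $\delta/3$ of the reading in part 1. It is thus at least $-\delta/3$, and any $m+1$ readings sum to at most $1+(2m+1)\delta/3\le1+m\delta$.

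Apply Lemma 3 with the largest $p$ for which $5|E|+m+2\le n$. Then (8) yields $D\ge2^{cn}$. ∎

*Remark 2:* For nonsymmetric templates, take $m=1$, any $\lambda\in(0,1)$, $R=2/\lambda$ and $\delta=1/R$. In Lemma 3, replace the inequalities of $\mathcal T$ involving $v$ by

$$|v|\le R,\qquad R(2h_i^\top z-\tau')-v_{[i]}\le1.$$

At a test state these require $v_a\ge R(2M_a-1)-1$ for $a=0,1$. Both lower bounds are at most $R$, and their sum is nonpositive. Hence the test states still lie in the template. Invariance forces $|u|\le2/\lambda^2$, and $u_{[i]}\ge1/\lambda$ when $y_i=1$. The matrices $\lambda^2U_a$ then satisfy (6) with $\gamma=\lambda$, and the proof of part 2 is unchanged.

*Proof of Theorem 3:* Set $r=\lfloor s/(2m+2)\rfloor$ and $\ell=\lfloor n^{1/7}\rfloor$.

**Construction.** Form a graph with vertices $(a,i,j)$, where $0\le a\le m$, $1\le i\le r$ and $1\le j\le\ell$. Join two vertices exactly when their groups $a$ differ. Each vertex has degree $\Delta=mr\ell$.

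The index $\beta$ assigns a bit to each edge. The *state label* $t'_w\in\{0,1\}^\Delta$ of a vertex $w$ lists the bits on its edges.

The index $\alpha$ assigns its own bit to each edge, and selects one value $j(a,i)$ for each pair $(a,i)$. The *plant label* $t_w$ lists these bits on the edges of $w$, with the bits on edges leading to lower-numbered groups complemented.

Say that $w$ *matches* if $t_w=t'_w$. Two vertices in different groups cannot both match. On their common edge, the bits of $\alpha$ and $\beta$ would have to be both equal and different.

Use (7) with $p=\lceil36\Delta/\delta^2\rceil$ to assign a distinct vector $\chi(t)$ to each label. Let $\xi_\beta$ stack the vectors $\chi(t'_w)$ over all vertices. Give group $a$ the $r$ readings

$$y_{a,i}=\chi(t_w)^\top\chi(t'_w)/p,\qquad w=(a,i,j(a,i)).$$

These are the entries of $G_\alpha\xi_\beta$ for a matrix with $\|G_\alpha\|=1$. A reading equals $1$ if its vertex matches, and has magnitude at most $\delta$ otherwise. The readings are therefore admissible.

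Here $n_2=q=(m+1)r\le s/2$ and $n_1=O(s^2\ell^2)=O(n^{20/21})$. Lemma 3 applies for large $s$, with unit vectors $h_i$. Both parts of the theorem follow once we show that (6) implies $D\ge n^{c\sqrt s}$.

**The rank bound.** Take $\alpha,\beta$ independent and uniform, and choose a group $a$ with $\mathbb EU_a\le0$. For $i\le r$, let $\mathsf a_i=(j,t)$ consist of $j=j(a,i)$ and the plant label of $(a,i,j)$. Let $\mathsf b_i=(t'_1,\dots,t'_\ell)$ list the state labels of the vertices $(a,i,\cdot)$. Vertices in the same group have no edge in common, so these $2r$ variables are independent and uniform.

Let $\kappa_i$ equal $2^\Delta-1$ if $t=t'_j$, and $-1$ otherwise. This kernel has mean zero in each argument. It maps a function $\psi(\mathsf b_i)$ to

$$(j,t)\mapsto\mathbb E[\psi\mid t'_j=t]-\mathbb E\psi.$$

The $\ell$ functions $\mathbb E[\psi\mid t'_j]-\mathbb E\psi$ are projections of $\psi$ onto mutually orthogonal subspaces. Averaging over $j$ shows that the operator norm is at most $\ell^{-1/2}$.

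For $\theta\in[0,1]$, define

$$\Phi(\theta)=\mathbb E\Big[U_a\prod_{i=1}^r(1+\theta\kappa_i)\Big].$$

The product is a probability density. Under it, the $r$ selected vertices match independently, each with probability at least $\theta$. By (6) and $\gamma<2$,

$$|\Phi(\theta)|\le6,\qquad\Phi(0)\le0,\qquad\Phi(\theta)\ge\gamma-8e^{-r\theta}.$$

For large $r$, the point $\theta_0=\ln(32/\gamma)/r$ lies in $[0,1]$, and $\Phi(\theta_0)\ge3\gamma/4$.

Let $k$ be the largest integer with $28k^2\theta_0<\gamma$, and let $\Phi_k$ be the part of $\Phi$ of degree at most $k$. By Lemma 4,

$$|\Phi-\Phi_k|\le6\sqrt D\,\ell^{-(k+1)/2}\quad\text{on }[0,1].$$

Suppose that the right side is at most $\gamma/4$. Then $|\Phi_k|\le7$ on $[0,1]$, and $\Phi_k(\theta_0)-\Phi_k(0)\ge\gamma/2$. Markov's inequality for polynomials gives $|\Phi_k'|\le14k^2$ on $[0,1]$. Hence $14k^2\theta_0\ge\gamma/2$, contrary to the choice of $k$.

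Therefore $D>(\gamma/24)^2\ell^{k+1}$. Since $k+1\ge\sqrt{\gamma/(28\theta_0)}$, this gives $D\ge n^{c\sqrt s}$. ∎

The last lemma writes the search recursion of [19] directly in terms of polynomials.

**Lemma 5.** Fix $-R<a<b<R$ and $\epsilon\in(0,1)$. There is a polynomial $P$ mapping $[-R,R]^s$ into $[0,1]$ such that $P(y)\ge1-\epsilon$ if all $y_i\le a$, and $P(y)\le\epsilon$ if some $y_i\ge b$. Its degree is $O(\sqrt s)$, with a constant depending only on $R,a,b,\epsilon$.

*Proof:* Put $h=\lceil4\ln(1/\epsilon)\rceil$, $\eta=\min\{\epsilon/h,1/13\}$ and $\eta_t=2^{-t-1}\eta$. Choose polynomials $A_t:[-R,R]\to[0,1]$ of degree $O(t+1)$ with $A_t\le\eta_t$ on $[-R,a]$ and $A_t\ge1-\eta_t$ on $[b,R]$. By Hoeffding's inequality, a binomial tail with success probability $(y+R)/(2R)$ has these properties.

Starting from $w_i^0=1/s$, define for $0\le t\le\bar t=\lceil\log_9s\rceil$

$$\tilde w_i^t=w_i^tA_t(y_i),\qquad W_t=\sum_i\tilde w_i^t,\qquad w_i^{t+1}=(3-4W_t)^2\tilde w_i^t.$$

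Since $W(3-4W)^2\le1$ on $[0,1]$, the weights stay nonnegative with sum at most $1$. Each step at most triples the degree and adds $O(t+1)$, so $\deg W_t=O(3^t)$. Thus $P=\prod_{t\le\bar t}(1-W_t)^h$ takes values in $[0,1]$ and has degree $O(\sqrt s)$.

If all $y_i\le a$, then $W_t\le\eta_t$, and $P\ge1-h\eta\ge1-\epsilon$. Now let some $y_i\ge b$. If $\sum_tW_t\le1/4$, then

$$W_{\bar t}\ge\tilde w_i^{\bar t}\ge\frac{9^{\bar t}}s\Big(1-\frac83\sum_tW_t-\eta\Big)\ge\frac13-\frac1{13}>\frac14,$$

which is a contradiction. Hence $\sum_tW_t>1/4$, and $P\le e^{-h/4}\le\epsilon$. ∎

*Proof of Theorem 4:* Use the coordinates of Lemma 1.

**Bound in terms of $s$.** Put $\eta=(1-\lambda)/3$. Let $v_1,\dots,v_H$ be an $\eta$-net of $[-1,1]^m$ in the $1$-norm, and let $v_0=0$. Apply Lemma 5 with

$$R=2m+1,\qquad a=\lambda+\eta,\qquad b=\lambda+2\eta,\qquad\epsilon=\frac{\eta}{(H+1)R}.$$

Let $P_h$ be the value of $P$ at the numbers $\phi_i+b_iv_h$, taken over the actuated facets. By (3), these numbers lie in $[-R,R]$ for $\zeta\in\mathcal Y_\lambda$. Define

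$$\omega_h=P_h\prod_{1\le h'<h}(1-P_{h'})\quad(h\ge1),\qquad\omega_0=\prod_{h=1}^H(1-P_h),\qquad v=\sum_{h=0}^H\omega_hv_h.$$

The weights are nonnegative and sum to one. The net point nearest to $v^\star$ has $P_h\ge1-\epsilon$, so $\omega_0\le\epsilon$. Any $h\ge1$ with $\phi_i+b_iv_h\ge b$ for an actuated $i$ has $\omega_h\le\epsilon$. Therefore every actuated facet satisfies

$$\phi_i+b_iv\le b+(H+1)\epsilon R=1.$$

The other facets satisfy $\phi_i\le\lambda$. Thus $\pi(\zeta)=v-L\zeta$ satisfies the inequality in (4) and has degree $O(\sqrt s)$. Counting the monomials of $\pi(f(x))$ gives the first bound.

**Bound in terms of $n$.** Let $\phi(x)$ and $v^\star(x)$ correspond to $\zeta=f(x)$, with $v^\star(0)=0$. A real polynomial of degree $d$ that is bounded by $1$ on the unit ball of a norm is $d^2$-Lipschitz there in that norm [21]. By (3), each $\phi_i$ is therefore $d^2(m+1)$-Lipschitz on $\mathcal S$ with respect to $V$.

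Put $\rho=(1-\lambda)/(2d^2(m+1))$. Take a maximal $\rho$-separated set $x_0=0,x_1,\dots$ in $\mathcal S$. A volume comparison bounds its size by $(1+2/\rho)^n$. Choose a smooth partition of unity $\{\theta_j\}$ on $\mathcal S$ subordinate to the open $V$-balls of radius $2\rho$ about these points, with the origin removed from all balls except the first. The controller

$$u(x)=-Lf(x)+\sum_{j\ge1}\theta_j(x)v^\star(x_j)$$

gives

$$F_{i,:}x^+=\sum_{j\ge0}\theta_j(x)\big(\phi_i(x)+b_iv^\star(x_j)\big)\le\lambda+2\rho d^2(m+1)=1.$$

Its dictionary consists of the nonconstant monomials of degree at most $d$ and the functions $\theta_j$ with $j\ge1$. This dictionary does not depend on $f$, and its size is at most $C^n$. ∎
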